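# The Limits of Improving Robust Decisions with Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maxmin decision-maker uses independent, non-identically distributed observations to revise a set of possible data-generating processes (DGPs). To guarantee improvement under the true DGP, the revision must accommodate it. This paper determines how much such revisions can learn in the long run when outcomes are finite and the initial set is a compact, time-invariant set of full-support DGPs. Let the truth be drawn from any stationary distribution. As the tolerated error vanishes, the sharpest attainable set is, up to convex hull, the largest posterior support among priors that the data do not refute. For each positive error level, one rule is valid under every DGP and asymptotically at least this sharp for all stationary distributions at once. The limit is unchanged if any finite number of recent observations is withheld. Finally, a non-singleton initial set permits improvement in all finite decision problems under every DGP, in the sense of long-run averages, if and only if its topological entropy is zero.

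## 1 Introduction

A decision-maker (DM) who maximizes a worst-case payoff can be hurt by learning. Cheng (2023) studies this risk for independent but non-identical experiments, and shows that a revised set of DGPs must *accommodate* the truth if it is to guarantee an objective improvement over the decision made without data. For refinements of the initial set, this condition suffices in monotone decision problems. Improvement in all problems requires identifying the truth.

These results say what a revision must keep. They leave open how much it can discard. Cheng's empirical distribution method accommodates the truth, but it may learn nothing where another method learns everything, and sharper methods are left to be designed for each model separately. It is also open which non-identical environments escape the impossibility result. This paper gives long-run answers to both questions when the DM's initial knowledge is the same at every date.

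**Example (Introductory Example).** A platform decides at each date whether to promote a title. User $i$ likes it with probability $P_i\in[1/4,3/4]$. Promotion pays $1$ if the user likes it and $-1$ otherwise, while not promoting pays $0$. The benchmark decision is not to promote. The platform knows that $P_i$ moves by a total of at most $v(L)$ over any $L$ consecutive steps. In truth, $P_i=2/3$ for all $i$.

Let $v(L)=\sqrt L$. The empirical distribution method eventually retains the DGP that equals $2/3$ throughout the sample and then drops to $1/4$, so it does not promote. Yet another rule discards the truth with vanishing frequency and earns the full-information payoff on average, under every possible DGP.

Now let $v(L)=L/10^6$, a tighter restriction at every horizon below $10^{12}$. Any rule that discards the truth with vanishing frequency under every DGP now promotes on only a vanishing fraction of dates. Rare excursions to $1/4$ can be concealed so well that the data remain exactly i.i.d.

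The main result, Theorem 1, identifies the exact limit of learning. Consider all priors over DGPs that the data do not refute. One of them has the largest posterior support, which I call the *limit set*. No rule with vanishing error can guarantee more than the limit set does. Conversely, a voting rule guarantees at least as much at every positive error level, without knowing the decision problem or how the truth was selected. The limit set therefore gives the largest improvement available to rules with vanishing error, in all monotone problems at once, apart from ties (Corollary 1).

The theorem covers two standards of validity. Controlling errors at each date corresponds to allowing all priors, and the voting rule then has finite-sample coverage. Controlling errors on average over dates corresponds to allowing stationary priors.

Theorem 2 describes what is learned. The limit set depends only on the remote past. It can track cycles and other deterministic patterns, but it never responds to news. Under the average standard it is also unaffected by any noise that preserves identification of the outcome distribution. Seeing a random one percent of the outcomes yields the same limit as seeing all of them.

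Theorem 3 locates the boundary of Cheng's impossibility result. Long-run improvement in all decision problems under every DGP is possible exactly when the number of distinguishable DGPs grows subexponentially with the horizon.

The scope of these results is as follows. Validity holds under every DGP in the initial set. Optimality is evaluated at truths drawn from an arbitrary stationary distribution, which covers each i.i.d. or periodic DGP individually. Acts are continuous, and performance is averaged over dates. I do not obtain convergence rates or characterize the best rule at a fixed positive error level.

**Outline.** Section 2 sets up the model and Section 3 states the main results. Section 4 constructs the voting rule, Section 5 computes two applications, and Section 6 discusses earlier work. The Appendix contains the proofs.

## 2 The Decision Environment

Outcomes lie in a finite set $S$. A DGP is a sequence $P=(P_1,P_2,\dots)\in\Delta(S)^{\mathbb N}$, identified with its product measure. Let
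$$d(P,Q)=\sum_i2^{-i}\|P_i-Q_i\|_\infty,\qquad \sigma P=(P_2,P_3,\dots).$$
After $n$ observations, the future is governed by $\sigma^nP$. The following assumption is maintained throughout.

**Assumption 1.** The initial set $\mathcal P$ is nonempty and compact, all marginals of its members have full support, and $\sigma\mathcal P=\mathcal P$.

Time invariance, the last condition, restricts the DM's knowledge. Individual DGPs need not be stationary. The assumption implies that all marginal probabilities are at least some $\kappa>0$.

An *act* is a continuous function $f:S^{\mathbb N}\to\mathbb R$ of future outcomes. This includes every act that depends on finitely many experiments. Write
$$W(f,Q)=\int f\,dQ,\qquad V(f,R)=\inf_{Q\in R}W(f,Q).$$
A *decision problem* $D$ is a finite set of acts. It is *monotone* if its members have the form $\lambda g+c$, with $\lambda\ge0$, for a common act $g$.

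A *revision rule* assigns to each sample $(\omega_1,\dots,\omega_n)$ a nonempty set $R_n\subseteq\mathcal P$ of futures. It retains the DGPs with $\sigma^nP\in R_n$. The *benchmark decision* maximizes $V(\cdot,\mathcal P)$ over $D$, and the *data-revised decision* maximizes $V(\cdot,R_n)$. Ties are broken in a fixed way.

The probability of failing to accommodate $P$ at date $n$ is
$$e_n(P)=P\big(\sigma^nP\notin\overline{\mathrm{co}}\,R_n\big),$$
where the closure is weak. Accommodation implies $V(f,R_n)\le W(f,\sigma^nP)$ for every act. The rules constructed below satisfy their error bounds even for the larger event $\sigma^nP\notin R_n$.

Write $\overline{\mathrm{av}}\,a_n=\limsup_NN^{-1}\sum_{n\le N}a_n$, and let $\underline{\mathrm{av}}$ denote the corresponding lower limit.

**Definition 1.** A rule has **level $\alpha$ at each date** if $\limsup_n\sup_{P\in\mathcal P}e_n(P)\le\alpha$. It has **level $\alpha$ on average** if $\overline{\mathrm{av}}\,e_n(P)\le\alpha$ for every $P\in\mathcal P$. Under either standard, a rule of level $0$ is **safe**.

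Cheng's asymptotic almost-sure accommodation implies safety on average. Cheng's asymptotic coverage $1-\alpha$ implies level $\alpha$ on average. The negative results for the average standard therefore apply to both notions.

## 3 Objective Improvements in the Long Run

### 3.1 The Limit Set

To describe a DM with a long history, extend time into the past. Let
$$X=\{x\in\Delta(S)^{\mathbb Z}:(x_i)_{i>k}\in\mathcal P\text{ for all }k\in\mathbb Z\},$$
with shift $T$ and future $x^+=(x_1,x_2,\dots)$. The space $X$ is compact, and every $P\in\mathcal P$ equals $x^+$ for some $x\in X$.

A *prior* is a Borel probability $m$ on $X$. It is *stationary* if it is $T$-invariant. Under $\mathbb P_m$, draw $x$ from $m$ and then draw independent outcomes $\omega_i\sim x_i$ for $i\in\mathbb Z$. Let $h=(\omega_i)_{i\le0}$ be the history and $\nu_m$ its law. Define
$$\Gamma_m(h)=\operatorname{supp}\mathbb P_m(x^+\in\cdot\mid h).$$
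Let $\mathcal M$ be the set of all priors under the each-date standard, and the set of stationary priors under the average standard.

Fix a stationary prior $\mu$ from which the true DGP $x^+$ is drawn. The DM does not know $\mu$. Call $m$ *unrefuted* if $\nu_\mu\ll\nu_m$: no event of positive probability for the actual history is impossible under $m$.

**Lemma 1.** There is an unrefuted $m^*\in\mathcal M$ such that $\Gamma_m\subseteq\Gamma_{m^*}$, $\nu_\mu$-almost surely, for every unrefuted $m\in\mathcal M$. Under the average standard, $m^*$ can be chosen with $\nu_{m^*}=\nu_\mu$.

**Definition 2.** The **limit set** for $\mu$ is $\Gamma=\Gamma_{m^*}$. Its value at date $n$ is $\Gamma_n=\Gamma(h_n)$, where $h_n=(\omega_{n+i})_{i\le0}$.

Since $\mu$ is unrefuted, $\Gamma_n$ almost surely contains the true future. It is only a yardstick, because it depends on $\mu$ and on an infinite history. A revision rule sees just $\omega_1,\dots,\omega_n$.

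**Theorem 1.** Under either standard, the following statements hold.

(i) For every stationary $\mu$, act $f$ and $\varepsilon>0$, there is $\alpha>0$ such that every rule of level $\alpha$ satisfies
$$\overline{\mathrm{av}}\;\mathbb E_\mu\big[V(f,R_n)-V(f,\Gamma_n)\big]^+\le\varepsilon .$$
For a safe rule, the left side is zero.

(ii) For every $\alpha\in(0,1)$, there is a rule $R^\alpha$ of level $\alpha$ such that, for all stationary $\mu$ and all acts $f$,
$$\overline{\mathrm{av}}\;\mathbb E_\mu\big[V(f,\Gamma_n)-V(f,R^\alpha_n)\big]^+=0 .$$
Under the each-date standard, this rule has $e_n(P)\le\alpha$ for every $n$ and $P\in\mathcal P$.

(iii) For every stationary $\mu$, there is a safe rule such that, for all acts $f$,
$$\overline{\mathrm{av}}\;\mathbb E_\mu\big|V(f,R_n)-V(f,\Gamma_n)\big|=0 .$$

The rule in (iii) is $R^\alpha$ with $\alpha$ decreasing slowly to zero. Only the speed depends on $\mu$. Proposition 2 shows that this dependence cannot be removed in general.

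These bounds on worst-case values translate into objective payoffs. For a given decision problem, let $u_n(R)$ be the true expected payoff at date $n$ of the maxmin choice under $R$.

**Corollary 1.** Fix a stationary $\mu$ and a monotone problem in which the maxmin choice under $\Gamma$ is almost surely unique. Every safe rule satisfies
$$\overline{\mathrm{av}}\;\mathbb E_\mu[u_n(R_n)-u_n(\Gamma_n)]^+=0.$$
The rule in Theorem 1(iii) satisfies $\overline{\mathrm{av}}\;\mathbb E_\mu|u_n(R_n)-u_n(\Gamma_n)|=0$.

### 3.2 What Can Be Learned

A stationary process has *zero entropy* if every finite-valued stationary process derived from it is almost surely determined by its own past. Constant and periodic sequences are examples.

An *identifying garbling* replaces each outcome $s$, independently across dates, by a signal drawn from $M(s,\cdot)$ on a finite set, where $p\mapsto pM$ is injective on $\Delta(S)$. Erasing each outcome with a fixed probability below one is an example.

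**Theorem 2.** Fix a stationary $\mu$.

(i) Under either standard and for every $k$, $\Gamma$ is almost surely a function of $(\omega_i)_{i\le-k}$. In any decision problem, the maxmin choices under $(\Gamma_n)_{n\in\mathbb Z}$ form a zero-entropy process.

(ii) Under the average standard, an identifying garbling of the observations leaves $\Gamma$ almost surely unchanged.

(iii) Under the average standard, $\Gamma$ is almost surely a singleton if and only if every stationary $m$ with $\nu_m=\nu_\mu$ has zero entropy.

Recent observations can make a future very unlikely, but full support prevents them from making it impossible. A rule that repeatedly acts on such evidence makes errors at a positive rate. What remains usable is the deterministic component of the data, and a long sample reveals that component through any identifying garbling.

### 3.3 Objective Improvement in All Decisions

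Let $K(L,\varepsilon)$ be the largest number of DGPs in $\mathcal P$ such that any two differ by more than $\varepsilon$ in one of their first $L$ marginals. The *topological entropy* of $\mathcal P$ is
$$\lim_{\varepsilon\to0}\limsup_{L\to\infty}L^{-1}\log K(L,\varepsilon).$$
For example, it is zero for the family $P_i=\frac12+\frac14\cos(\theta i+\phi)$ with unknown frequency and phase.

Let $G_n(D)$ be the true expected payoff of the data-revised decision at date $n$ minus that of the benchmark decision.

**Definition 3.** A rule provides **long-run objective improvement in all decision problems** under $P$ if

- $\overline{\mathrm{av}}\,\mathbb E_P[-G_n(D)]^+=0$ for every $D$, and
- $\underline{\mathrm{av}}\,\mathbb E_PG_n(D)>0$ for some $D$ whose benchmark maximizer is unique.

The first condition does not allow gains at some dates to offset losses at others. Uniqueness in the second excludes gains that come only from breaking ties.

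**Theorem 3.** Suppose $\mathcal P$ is not a singleton. The following are equivalent.

(a) $\mathcal P$ has zero topological entropy.

(b) Some rule is safe on average and has $\operatorname{diam}R_n\to0$, uniformly in the data.

(c) Some rule provides long-run objective improvement in all decision problems under every $P\in\mathcal P$.

A rule as in (b) attains the full-information payoff on average, in every decision problem and under every $P\in\mathcal P$.

Averaging over dates is essential here. With binary outcomes, let
$$\mathcal P=\{(2/3)^k\times(1/3)^\infty:0\le k\le\infty\},$$
which has zero topological entropy, and let the truth be $(2/3)^\infty$. The limit set is a singleton under the average standard. It is all of $\mathcal P$ under the each-date standard, because the break may always occur tomorrow.

## 4 A Revision Rule that Attains the Limit

The limit set can vary discontinuously with the law of the data, so estimating that law and substituting the estimate is unreliable. The rule below instead lets all valid tests vote, and gives more weight to tests that have been overruled often.

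Enumerate as $F_1,F_2,\dots$ the closed balls of $\mathcal P$ with positive rational radii and centers in a countable dense set.

A *voter against* $F_j$ is a triple $(A,c,\ell)$, with $A\subseteq S^\ell$ and $c>0$ rational, that meets the validity requirement below. It *fires* at date $n\ge\ell$ if the last $\ell$ outcomes lie in $A$. Put
$$r_n(P)=P(A\text{ fires at }n)\,\mathbf 1\{\sigma^nP\in F_j\}.$$
The each-date standard requires $r_n(P)\le c$ for all $P\in\mathcal P$ and $n\ge\ell$. The average standard requires this bound for the average of $r_n(P)$ over every run of at least $\ell$ consecutive dates from $\ell$ onward. For each $j$, enumerate the voters as $(A_i,c_i,\ell_i)_{i\ge1}$.

**Definition 4 (Voting rule).** Divide the dates into consecutive blocks, with block $t$ of length $t$. For each $j$, set $\beta=\alpha2^{-j}$ and proceed as follows.

1. Start from weights $w_i(1)=w_i(2)=2^{-i}$. Voter $i$ is *active* in block $t$ if $\max\{i,j,\ell_i\}<t$ and $c_i\le\beta$.
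2. At a date in block $t$, exclude $F_j$ if
$$\sum_{i\text{ active}}w_i(t)\,\mathbf 1\{A_i\text{ fires}\}>\sum_{i\text{ active}}w_i(t)\,c_i/\beta .$$
3. A voter is *overruled* if it fires and $F_j$ is not excluded. Let $z_i(t)$ be the fraction of dates in block $t$ at which this happens. For active voters, set
$$w_i(t+2)=w_i(t)\Big[1+\tfrac12\big(z_i(t)-c_i/\beta\big)\Big].$$
For the others, set $w_i(t+2)=w_i(t)$.

Let $C_n^\alpha$ be $\mathcal P$ with all excluded balls removed. Then $R_n^\alpha$ is the first nonempty set among $C_n^\alpha,C_n^{\alpha/2},C_n^{\alpha/4},\dots$

Such a set exists, since at a given date no voter is active once the level is small enough. The two-block delay makes the weights independent of the current votes, which preserves validity.

The rule also has a performance guarantee at each individual DGP, however irregular.

**Proposition 1.** Let $P\in\mathcal P$. Suppose that along a sequence $N_k\to\infty$, the empirical distribution of $\sigma P,\dots,\sigma^{N_k}P$ converges to the law of $x^+$ under a stationary $\mu$. Then, for every act $f$,
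$$\liminf_k\frac1{N_k}\sum_{n\le N_k}\mathbb E_PV(f,R_n^\alpha)\ \ge\ \mathbb E_\mu V(f,\Gamma).$$

By compactness, every $P$ has such a sequence. The next result shows that Theorem 1(ii) cannot be extended to $\alpha=0$.

**Proposition 2.** Under the average standard, there is an initial set satisfying Assumption 1 for which no single rule satisfies the conclusion of Theorem 1(iii) at every i.i.d. truth.

## 5 Applications with Parametric Models

In this section $S=\{0,1\}$, and a marginal is identified with the probability of $1$.

### 5.1 Bernoulli Model with Ambiguous Nuisance Parameters

Consider Cheng's Bernoulli model, with probabilities kept away from the boundary:
$$\mathcal P=\bigcup_{a\in[\kappa,\,1-\kappa-\delta]}[a,a+\delta]^{\mathbb N}.$$

**Proposition 3.** Let $\mu$ be ergodic with zero entropy, and let $p_-$ and $p_+$ be the essential infimum and supremum of $x_1$. Suppose $p_+-p_-<\delta$ and $[p_+-\delta,\,p_-+\delta]\subseteq[\kappa,1-\kappa]$. Under both standards, the smallest and largest next-period probabilities in $\Gamma$ are almost surely $p_+-\delta$ and $p_-+\delta$.

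Away from the boundary, the empirical distribution method gives $[\bar p-\delta,\bar p+\delta]$ as its tolerance shrinks, where $\bar p$ is the limiting frequency. It therefore reaches the limit for next-period predictions at i.i.d. truths. At a nonconstant periodic truth covered by the proposition, the sharp interval is shorter by exactly $p_+-p_-$.

### 5.2 Drifting Probabilities

Let $\mathcal P$ consist of the sequences in $[\kappa,1-\kappa]$ with
$$\sum_{i=n}^{n+L-1}|P_{i+1}-P_i|\le v(L)\quad\text{for all }n,L,$$
where $\kappa<1/2$ and $v\ge0$ is nondecreasing. Put $\eta=\inf_Lv(L)/L$.

**Proposition 4.** If $\eta=0$, then $\mathcal P$ has zero topological entropy. If $\eta>0$ and the truth is i.i.d. with $p\in(\kappa,1-\kappa)$, then under both standards $\Gamma$ almost surely contains every sequence in $[\kappa,1-\kappa]$ whose steps are at most $\eta$.

Thus sublinear drift permits complete learning on average, while any linear allowance leaves the whole range of next-period probabilities in the limit set. Together with Theorems 1 and 3, this proves the claims in the introductory example.

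## 6 Related Literature

The environment and the criterion of objective improvement are due to Cheng (2023). One step in the proof of Theorem 3 is a version of that paper's Theorem 4 and Corollary 3. Marinacci (2002), Epstein and Schneider (2007), and Marinacci and Massari (2019) derive the limits of specified updating rules. Fierens, Rêgo and Fine (2009) estimate sets of measures from frequencies along subsequences. Theorem 1 differs in optimizing over all revision rules, for an arbitrary initial set satisfying Assumption 1.

Absolute continuity and tail events are familiar from Bayesian learning (Kalai and Lehrer, 1993; Jackson, Kalai and Smorodinsky, 1999). Here they describe the best revision available to a DM who has no prior.

The role of zero entropy in recovering a signal from noise goes back to Furstenberg (1967). The closest statistical work is McGoff and Nobel (2020), who relate the entropy of a family of dynamical models to its ability to fit noise and to the convergence of fitted models. Lalley (1999) shows that chaotic orbits may be unrecoverable under unbounded noise. The equivalence of (a) and (b) in Theorem 3 belongs to this line of work. What the present paper adds is the equivalence with objective improvement and the exact limit of valid learning when recovery fails. Ryabko (2012) and Yao and Zhou (2026) study testing fixed hypotheses about a process, whereas the hypotheses here concern a future that changes with the date.

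The minimax construction of tests follows Le Cam and Kraft (see Kraft, 1955). The weight update adapts the multiplicative-weights method of Littlestone and Warmuth (1994). Proposition 2 uses the obstruction to deciding whether a mean is rational (Cover, 1973; Dembo and Peres, 1994).

## Appendix: Proofs of Results

### A.1 Standard Results

The proofs use the following facts.

**(F1)** (Fan, 1953.) Let $\Lambda(m,y)$ be concave and upper semicontinuous in $m$ on a compact convex set, and convex in $y$ on a convex set. Then $\inf_y\max_m\Lambda=\max_m\inf_y\Lambda$.

**(F2)** (Rokhlin and Sinai, 1961; Glasner, 2003, Ch. 18.) For a finite-valued stationary process $\xi$, the tail field $\bigcap_k\sigma(\xi_i:i\le-k)$ is shift-invariant and has zero entropy.

**(F3)** (Pinsker's formula; Glasner, 2003.) Conditioning on a shift-invariant $\sigma$-field $\mathcal Z$ of zero entropy does not lower the entropy rate of such a process. Equivalently, $(\xi_i)_{i>n}$ is conditionally independent of $\mathcal Z$ given $(\xi_i)_{i\le n}$.

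**(F4)** (Variational principle; Walters, 1982, Ch. 8.) The topological entropy of $\mathcal P$, which equals that of its two-sided extension $X$, is the supremum of the entropies of stationary priors. The supremum may be restricted to ergodic priors.

### A.2 Proof of Lemma 1

Fix a countable base $(U_j)$ of $\mathcal P$. If $m'\ge cm$ for some $c>0$, then $\Gamma_m\subseteq\Gamma_{m'}$, $\nu_m$-almost surely. Indeed, the event $\{\Gamma_{m'}(h)\cap U_j=\emptyset,\ x^+\in U_j\}$ is null under $\mathbb P_{m'}$, and hence under $\mathbb P_m$.

The unrefuted members of $\mathcal M$ are closed under countable mixtures. Therefore
$$s(m)=\sum_j2^{-j}\,\nu_\mu(\Gamma_m\cap U_j\ne\emptyset)$$
is maximized by a mixture $m^*$, with positive weights, of a maximizing sequence. For any unrefuted $m\in\mathcal M$, let $m'=(m+m^*)/2$. Then $\Gamma_{m'}\supseteq\Gamma_m\cup\Gamma_{m^*}$ and $s(m')\le s(m^*)$. So $\Gamma_{m'}=\Gamma_{m^*}$, $\nu_\mu$-almost surely, which proves the first claim.

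Now let $m^*$ be stationary. Both $\nu_\mu$ and $\nu_{m^*}$ are invariant under deleting the latest observation. Their density $\varphi=d\nu_\mu/d\nu_{m^*}$ therefore has an invariant version, which is tail-measurable. By Kolmogorov's zero-one law conditional on $x$, we have $\varphi(h)=\psi(x)$ almost surely, where $\psi(x)=\mathbb E[\varphi\mid x]$ is $T$-invariant. The stationary prior $\psi m^*$ has joint law $\varphi(h)\mathbb P_{m^*}$. It has history law $\nu_\mu$ and the same posteriors as $m^*$, $\nu_\mu$-almost surely. ∎

### A.3 Three Lemmas on Voters

**Lemma A.1.** Let $q$ be bounded and upper semicontinuous on $X$, with $\int q\,dm<c$ for every stationary $m$. Then there is $\ell$ such that $L^{-1}\sum_{i=0}^{L-1}q(T^ix)<c$ for all $x\in X$ and $L\ge\ell$.

*Proof.* Otherwise there are arbitrarily long orbit segments with average at least $c$. Their empirical measures have a weak limit point $m$, which is stationary. Upper semicontinuity gives $\int q\,dm\ge c$, a contradiction. ∎

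**Lemma A.2.** Fix a stationary $\mu$, a ball $F_j$ and a rational $c>0$. There is a voter $(A,c,\ell)$ against $F_j$ such that, viewing $A$ as a set of histories,
$$\nu_\mu\big(\Gamma(h)\cap F_j=\emptyset,\ h\notin A\big)<c .$$

*Proof.* Let $B=\{h:\Gamma(h)\cap F_j=\emptyset\}$. For $m\in\mathcal M$ and a $[0,1]$-valued function $\varphi$ of finitely many coordinates of $h$, put
$$\Lambda(m,\varphi)=\mathbb E_m\big[\varphi(h)\mathbf 1\{x^+\in F_j\}\big]+\int_B(1-\varphi)\,d\nu_\mu .$$
This is affine in each argument. It is upper semicontinuous in $m$ because $F_j$ is closed.

Fix $m$. The prior $m'=(m+\mu)/2\in\mathcal M$ is unrefuted. Let $Z$ be the set of histories at which its posterior assigns zero probability to $F_j$. Then $\mathbb P_m(h\in Z,\,x^+\in F_j)=0$, and Lemma 1 gives $\nu_\mu(B\setminus Z)=0$. Approximating $\mathbf 1_Z$ in $L^1(\nu_{m'})$ shows that $\inf_\varphi\Lambda(m,\varphi)=0$.

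By (F1), a single $\varphi$ has $\max_m\Lambda(m,\varphi)<c/2$. Let $A=\{\varphi>1/2\}$. Then $\nu_\mu(B\setminus A)<c$. Moreover, the upper semicontinuous function
$$q(x)=\mathbb P(h\in A\mid x)\,\mathbf 1\{x^+\in F_j\}$$
has $\int q\,dm<c$ for all $m\in\mathcal M$.

If $x^+=P$ and $n$ is at least the window length of $A$, then $r_n(P)=q(T^nx)$. Under the each-date standard, point masses give $q<c$ everywhere. Under the average standard, Lemma A.1 applies. In both cases $(A,c,\ell)$ is a voter for large $\ell$. ∎

**Lemma A.3.** The sets $C_n^\alpha$ have the following properties.

(i) For every $P\in\mathcal P$, the probability that $\sigma^nP\notin C_n^\alpha$ is at most $\alpha$ at each date, or on average over each block, according to the standard.

(ii) A voter with $c_i\le\beta$ is overruled on a fraction at most $8c_i/\beta+o(1)$ of the first $N$ dates, uniformly over all data sequences.

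*Proof.* (i) Fix $j$ and a block $t$. If no voter is active, $F_j$ is not excluded. Otherwise, summing over active voters,
$$\mathbf 1\{F_j\text{ excluded at }n\}\le\beta\,\frac{\sum_iw_i(t)\mathbf 1\{A_i\text{ fires at }n\}}{\sum_iw_i(t)c_i}.$$
The weights depend on blocks up to $t-2$, and the votes depend on blocks $t-1$ and $t$. They are therefore independent under $P$. Multiply by $\mathbf 1\{\sigma^nP\in F_j\}$, condition on the weights, and apply the voters' bounds. The probability of excluding $F_j$ when it contains $\sigma^nP$ is at most $\beta=\alpha2^{-j}$, at each date or on block average. Sum over $j$.

(ii) The threshold in step 2 implies $\sum_iw_i(t)z_i(t)\le\sum_iw_i(t)c_i/\beta$, with sums over active voters. Total weight therefore does not increase along the odd blocks or along the even blocks. In particular, every weight stays at most $1$.

Let $b=c_i/\beta$. For $z,b\in[0,1]$,
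$$\log\big(1+\tfrac12(z-b)\big)\ge z/4-b .$$
Sum this over the blocks $t\le t'$ in which voter $i$ is active. Each parity starts from weight $2^{-i}$, so $\sum z_i(t)\le4bt'+8i$. These blocks have length at most $t'$, so they contain at most $t'(4bt'+8i)$ overruled dates. The first $t'$ blocks contain $t'(t'+1)/2$ dates, and the voter is inactive in only finitely many blocks. The claim follows. ∎

### A.4 Proof of Theorem 1 and Proposition 1

It suffices to consider acts with $0\le f\le1$, and $\varepsilon\in(0,1)$.

**Part (i).** Define
$$\gamma(h)=\mathbb P_{m^*}\big(W(f,x^+)<V(f,\Gamma(h))+\varepsilon/2\ \big|\ h\big).$$
This is almost surely positive, by the definition of a support. Let $R_n(h)$ be the rule applied to the last $n$ outcomes of $h$, and put
$$B_n=\{h:V(f,R_n(h))>V(f,\Gamma(h))+\varepsilon/2\}.$$
If $h\in B_n$ and the event defining $\gamma$ occurs, the rule fails to accommodate the DGP $(x_i)_{i>-n}$ at date $n$. Hence
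$$\int_{B_n}\gamma\,d\nu_{m^*}\le\int e_n\big((x_i)_{i>-n}\big)\,dm^* .$$
For a rule of level $\alpha$, the right side has upper average at most $\alpha$. This is immediate under the each-date standard. Under the average standard, it follows from stationarity of $m^*$ and the reverse Fatou lemma.

Since $\nu_\mu\ll\gamma\nu_{m^*}$, there is $K>0$, independent of the rule, such that
$$\nu_\mu(B)\le K\int_B\gamma\,d\nu_{m^*}+\varepsilon/4$$
for every event $B$. By stationarity of $\mu$, the expectation in (i) is at most $\varepsilon/2+\nu_\mu(B_n)$. Take $\alpha=\varepsilon/(4K)$.

**Part (ii) and Proposition 1.** If $\sigma^nP\in C_n^\alpha$, then $R_n^\alpha=C_n^\alpha$. The claims about levels thus follow from Lemma A.3(i).

Fix $\mu$. Choose finitely many balls $(F_j)_{j\in J}$ that cover $\mathcal P$ and on each of which $W(f,\cdot)$ varies by at most $\varepsilon$. Choose $l$ with $\alpha2^{-l}\le\varepsilon$, put $\beta_0=\alpha2^{-l-\max J}$, and take a rational $c>0$ with
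$$8c(l+1)|J|/\beta_0\le\varepsilon .$$
For each $j\in J$, let $A^j$ be the voter against $F_j$ supplied by Lemma A.2. Define
$$\hat V(h)=\min\{V(f,F_j):j\in J,\ h\notin A^j\},$$
with $\min\emptyset=1$. This function depends on finitely many outcomes.

With probability at least $1-|J|c\ge1-\varepsilon$, every ball in this minimum meets $\Gamma(h)$. Therefore
$$\mathbb E_\mu\big[V(f,\Gamma)-\hat V\big]^+\le2\varepsilon. \tag{1}$$

Consider a date at which $C_n^{\alpha2^{-l}}$ is nonempty and none of these voters is overruled at any of the levels $\alpha,\dots,\alpha2^{-l}$. Then $R_n^\alpha$ avoids every $F_j$, $j\in J$, whose voter fires. Since the balls cover $\mathcal P$, we get $V(f,R_n^\alpha)\ge\hat V(h_n)$.

By Lemma A.3(i), emptiness has upper average probability at most $\varepsilon$. By Lemma A.3(ii), so does overruling. Hence, for every $P\in\mathcal P$,
$$\overline{\mathrm{av}}\;\mathbb E_P\big[\hat V(h_n)-V(f,R_n^\alpha)\big]^+\le2\varepsilon. \tag{2}$$
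Integrate (2) over $\mu$ using the reverse Fatou lemma, add (1), and let $\varepsilon\to0$. This proves (ii).

If $\hat V$ has window length $\ell$, then $\mathbb E_P\hat V(h_n)$ is a continuous function of $\sigma^{n-\ell}P$. Under the hypothesis of Proposition 1, its averages along $N_k$ converge to $\mathbb E_\mu\hat V$. The proposition now follows from (1) and (2).

**Part (iii).** Let $(f_k)$ be uniformly dense among acts with values in $[0,1]$, and put
$$a_n^l=\sum_k2^{-k}\,\mathbb E_\mu\big[V(f_k,\Gamma_n)-V(f_k,R_n^{2^{-l}})\big]^+ .$$
By (ii), there are block endpoints $N_1<N_2<\cdots$ such that $N^{-1}\sum_{n\le N}a_n^l\le2^{-l}$ for all $N\ge N_l$. Use $R^{2^{-l}}$ on the dates in $(N_l,N_{l+1}]$, and use $\mathcal P$ up to $N_1$. This rule is safe by Lemma A.3(i).

For every $l_0$, its weighted shortfall, averaged over the first $N$ dates, is at most $N_{l_0}/N+\sum_{l\ge l_0}2^{-l}$. The average shortfall thus vanishes for each $f_k$, and by density for every act. Part (i) bounds the difference in the other direction. ∎

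### A.5 Proof of Corollary 1

Let $g$ be the common act, and put $s=V(g,R_n)$, $t=V(g,\Gamma_n)$ and $w=W(g,\sigma^nx^+)$. Almost surely $t\le w$. Identify each act $\lambda g+c$ with the affine function $y\mapsto\lambda y+c$.

Suppose $s\le t$ and the choices at $s$ and $t$ differ. The choice at $t$ minus the choice at $s$ is nonpositive at $s$ and positive at $t$. It is therefore positive at $w$, so $u_n(R_n)<u_n(\Gamma_n)$.

Let $\delta_n$ be the distance from $t$ to the finite set of values at which the maximizer is not unique. It is almost surely positive, and its law does not depend on $n$. The two choices agree if $|s-t|<\delta_n$. Thus $u_n(R_n)>u_n(\Gamma_n)$ requires $s-t\ge\delta_n$, and for any $\eta>0$,
$$\mathbb P_\mu(s-t\ge\delta_n)\le\mathbb P_\mu(\delta_0<\eta)+\mathbb E_\mu[s-t]^+/\eta .$$
Payoffs are bounded, so Theorem 1(i) gives the first claim. The same bound with $|s-t|$ and Theorem 1(iii) give the second. ∎

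### A.6 Proof of Theorem 2

**Part (i).** For any prior $m$, the posterior given $h$ is the posterior given $(\omega_i)_{i\le-k}$, reweighted by
$$\prod_{i=-k+1}^0x_i(\omega_i)\in[\kappa^k,1].$$
The two posteriors have the same support. So $\Gamma_m$ is measurable with respect to the tail field $\mathcal T$ of the outcomes, up to null sets. Apply this to $m^*$ and use (F2).

**Part (ii).** Let $\omega'$ be the signals and $h'$ their history. The matrix $M$ has full row rank, and so do its tensor powers. Two priors therefore have the same signal law if and only if they have the same outcome law. By Lemma 1, applied also to the signal model, it suffices to show that each stationary $m$ has the same posterior support given $h$ as given $h'$.

Let $\phi$ be a function of finitely many outcomes. By the rank condition, $\phi=\mathbb E[\phi'\mid\omega]$ for a function $\phi'$ of the signals at the same dates. If $n$ precedes those dates, (F2) and (F3) give
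$$\mathbb E[\phi\mid\omega'_{\le n},\mathcal T]=\mathbb E[\phi'\mid\omega'_{\le n},\mathcal T]=\mathbb E[\phi'\mid\omega'_{\le n}].$$
Let $\mathcal G=\bigcap_n\sigma(\omega'_{\le n},\mathcal T)$. Sending $n\to-\infty$ shows that $\mathbb E[\phi\mid\mathcal G]$ is a function of $h'$. By $L^2$ approximation, the same holds for every bounded function of $\omega$. Since $\mathcal T\subseteq\mathcal G$, every event in $\mathcal T$ is almost surely determined by $h'$.

For a basic open set $U$, the event $B=\{\Gamma_m(h)\cap U=\emptyset\}$ lies in $\mathcal T$, and $\mathbb P_m(B,\,x^+\in U)=0$. So the posterior given $h'$ assigns zero to $U$ on $B$.

Conversely, let $B'$ be the event that the posterior given $h'$ assigns zero to $U$. Since $h'$ and $x$ are conditionally independent given $h$,
$$0=\mathbb P_m(B',\,x^+\in U)=\mathbb E_m\big[\mathbf 1_{B'}\,\mathbb P_m(x^+\in U\mid h)\big].$$
Thus $B=B'$ almost surely, and the supports coincide.

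**Part (iii).** This follows from Lemma 1 and the next lemma. ∎

**Lemma A.4.** A stationary $m$ has zero entropy if and only if $\Gamma_m$ is almost surely a singleton. If $m$ is ergodic with positive entropy, then $\Gamma_m$ is almost surely not a singleton.

*Proof.* If $m$ has zero entropy, (F3) with $\mathcal Z=\sigma(x)$ gives, for $i\ge1$,
$$x_i(s)=\mathbb P_m(\omega_i=s\mid h,x)=\mathbb P_m(\omega_i=s\mid h).$$
So $x^+$ is a function of $h$. Conversely, if $\Gamma_m=\{x^+\}$ almost surely, then $x^+$ is $\mathcal T$-measurable by the proof of part (i). By (F2), all of $x$ is $\mathcal T$-measurable and $m$ has zero entropy.

If $m$ is ergodic, so is $\mathbb P_m$, because it is a factor of the product of $m$ with an i.i.d. process. If the future is known at date $0$, it is also known at date $1$. By stationarity, the event that $\Gamma_m$ is a singleton is therefore invariant, and it has probability zero or one. ∎

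### A.7 Proof of Theorem 3

**(a) implies (b).** Consider forecasts $\psi(h)\in\Delta(S)^{\mathbb N}$ that depend on finitely many outcomes, and let
$$\Lambda(m,\psi)=\mathbb E_m\,d(\psi(h),x^+).$$
This is convex in $\psi$, and continuous and affine in $m$. By (F4) and Lemma A.4, $x^+$ is a function of $h$ under every stationary $m$. Martingale convergence then gives $\inf_\psi\Lambda(m,\psi)=0$.

By (F1), for each $l$ there is $\psi_l$ with $\Lambda(m,\psi_l)<4^{-l}$ for all stationary $m$. By Lemma A.1, there is $t_l$ such that $\mathbb E_P\,d(\psi_l(h_n),\sigma^nP)$ has average below $4^{-l}$ over every block $t\ge t_l$, for every $P\in\mathcal P$. Take $t_l$ strictly increasing.

In blocks $t_l\le t<t_{l+1}$, set
$$R_n=\{Q\in\mathcal P:d(Q,\psi_l(h_n))\le2^{-l}\},$$
or any singleton if this set is empty. Use $\mathcal P$ before block $t_1$. The diameter is at most $2^{1-l}$. By Markov's inequality, the block-average error probability is at most $2^{-l}$.

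**(b) implies (c).** When the truth is accommodated,
$$V(f,R_n)\le W(f,\sigma^nP)\le-V(-f,R_n).$$
The two bounds differ by $o(1)$ because $W(f,\cdot)$ is uniformly continuous. So the data-revised decision is within $o(1)$ of the best act in $D$, except on events of vanishing average probability. This proves the final assertion of the theorem and the first condition in Definition 3.

For the second condition, choose an act $f$ and numbers $a,b$ with
$$\min_{Q\in\mathcal P}W(f,Q)<a<b<\max_{Q\in\mathcal P}W(f,Q).$$
In $D=\{0,\,f-a,\,b-f\}$, the unique benchmark is $0$. The full-information payoff is always at least $(b-a)/2$.

**(c) implies (a).** Suppose the topological entropy is positive. By (F4), some ergodic $\mu$ has positive entropy.

*Step 1: a nontrivial revision is harmless for at most one future.* For a nonempty compact $R\subseteq\mathcal P$ and $Q\in\mathcal P$, say that $(f,f')$ *harms* $Q$ under $R$ if
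$$V(f,\mathcal P)>V(f',\mathcal P),\qquad V(f',R)>V(f,R),\qquad W(f',Q)<W(f,Q).$$
Put $a(f)=V(f,R)-V(f,\mathcal P)$ and $b(f)=W(f,Q)-V(f,\mathcal P)$. Both are nonnegative, positively homogeneous, and unchanged by adding constants. Suppose that $a(g)>0$ for some act $g$ and that no pair harms $Q$.

If $a(f')>a(f)$, add constants so that $V(f',\mathcal P)=0<V(f,\mathcal P)<a(f')-a(f)$. The first two inequalities in the definition of harm then hold. The third must fail, so $b(f')>b(f)$.

Comparing $f$ with the multiples $tg$, $t\ge0$, now gives $b(f)=\lambda a(f)$ for all $f$, where $\lambda=b(g)/a(g)$. Furthermore,
$$\lambda\,[a(g)+a(-g)]=b(g)+b(-g)=-V(g,\mathcal P)-V(-g,\mathcal P).$$
So $R$ determines $\lambda$, and hence $W(f,Q)$ for all $f$. There is at most one such $Q$.

*Step 2: finitely many problems suffice.* Fix an act $g$ and $\delta,\delta'>0$. Let $\mathcal K$ be the set of triples $(Q,Q',R)$ with
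$$d(Q,Q')\ge\delta',\qquad V(g,R)\ge V(g,\mathcal P)+\delta .$$
It is compact when sets carry the Hausdorff metric. By Step 1, at each point of $\mathcal K$ some pair harms $Q$ or $Q'$. Harm is an open condition. Hence there are finitely many pairs and an $\eta>0$ such that, at every point of $\mathcal K$, one of these pairs harms $Q$ or $Q'$ with a loss above $\eta$.

*Step 3: the rule cannot learn under $\mu$.* Replace the sets $R_n$ of the rule in (c) by their closures, which changes no decision. Draw $h\sim\nu_\mu$, and then draw $x,x'$ independently from the posterior under $\mu$. Both $(x,h)$ and $(x',h)$ have the law induced by $\mathbb P_\mu$.

Integrate the first condition in Definition 3 over $\mu$, for the finitely many problems in Step 2. By stationarity and Markov's inequality,
$$\overline{\mathrm{av}}\;\Pr\big((x^+,x'^+,R_n(h))\in\mathcal K\big)=0 .$$
By Lemma A.4, $\Pr(d(x^+,x'^+)\ge\delta'\mid h)$ increases to an almost surely positive limit as $\delta'\downarrow0$. Since $R_n(h)$ depends only on $h$, it follows that
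$$\overline{\mathrm{av}}\;\nu_\mu\big(V(g,R_n)\ge V(g,\mathcal P)+\delta\big)=0$$
for every $g$ and $\delta$.

Take a countable dense set of acts and pass to an almost surely convergent subsequence. This yields $P\in\mathcal P$ and $N_k\to\infty$ such that, for every act $g$,
$$\frac1{N_k}\sum_{n\le N_k}\mathbb E_P\big[V(g,R_n)-V(g,\mathcal P)\big]\to0 .$$
In a problem with a unique benchmark maximizer, the decision changes only if the value of some act rises by a fixed positive amount. The average gain along $N_k$ therefore tends to zero in every such problem. This contradicts (c). ∎

### A.8 Proof of Proposition 2

For $\theta\in[1/3,2/3]$, let $q(\theta)\ge2$ be its denominator in lowest terms, with $q(\theta)=\infty$ for irrational $\theta$. Let $\mathcal P_\theta$ consist of the sequences $P_i=\theta+\xi_i/6$, where $\xi_i\in\{-1,0,1\}$ and nonzero entries are at least $q(\theta)$ dates apart. Put $\mathcal P=\bigcup_\theta\mathcal P_\theta$.

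This set is compact, because $q(\theta_k)\to\infty$ whenever $\theta_k\to\theta$ with $\theta_k\ne\theta$. It also has full support and is time-invariant. Let $f$ be the indicator that the next outcome is $1$, and let the truth be i.i.d. with probability $\theta$.

Suppose $\theta$ is rational. Place independent symmetric signs at spacing $q(\theta)$, with a uniform phase. This stationary prior generates i.i.d. outcomes with probability $\theta$, independent of the phase. Hence $V(f,\Gamma)\le\theta-1/6$ almost surely.

Suppose $\theta$ is irrational, and let a stationary prior generate the true outcome law. That law is ergodic, so almost every ergodic component of the prior also generates it. No such component is carried by $\mathcal P_{\theta'}$ with $\theta'$ rational, since that would give
$$(\theta-\theta')^2=\mathbb E[(\omega_1-\theta')(\omega_2-\theta')]=\mathbb E[\xi_1\xi_2]/36=0 .$$
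By ergodicity, each component gives all these sets probability zero. The remaining sequences are eventually constant, so stationarity forces the constant sequence $\theta$. Hence $V(f,\Gamma)=\theta$.

For any rule, $N^{-1}\sum_{n\le N}\mathbb E_\theta V(f,R_n)$ is a polynomial in $\theta$. If the conclusion of Theorem 1(iii) held for all $\theta$, these polynomials would converge pointwise to a nowhere continuous function. This contradicts Baire's theorem that a pointwise limit of continuous functions on an interval has points of continuity. ∎

### A.9 Proof of Proposition 3

The limit set under the average standard is contained in the one under the each-date standard. It therefore suffices to prove the outer bound for all priors and the inner bound with stationary priors.

Let $H_0$ be the set of histories in which every finite word has limiting frequency equal to its probability under $\nu_\mu$. This is a tail event with $\nu_\mu(H_0)=1$. Let $y\in X$ give $H_0$ positive probability, and hence probability one. All coordinates of $y$ lie in some interval $[a,a+\delta]$. Taking limits of expected frequencies gives
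$$a\le\nu_\mu(w1)/\nu_\mu(w)\le a+\delta$$
for every word $w$.

Along longer and longer final segments of $h$, this ratio converges to $\mathbb P_\mu(\omega_1=1\mid h)$, which equals $x_1$ by Lemma A.4. So $p_+-\delta\le a\le p_-$, and $y_1\in[p_+-\delta,\,p_-+\delta]$. Under any prior, the posterior at almost every $h\in H_0$ is carried by such $y$. This is the outer bound.

For the inner bound, fix $a\in(p_+-\delta,\,p_-)$. Draw $x\sim\mu$, and then draw independent $y_i\in\{a,a+\delta\}$ with means $x_i$. The law of $y$ is a stationary prior with history law $\nu_\mu$. Both values of $y_1$ have positive posterior probability. Let $a$ approach each endpoint along a sequence, and use compactness of $\Gamma$. ∎

### A.10 Proof of Proposition 4

If $\eta=0$, every stationary prior has $\mathbb E|x_1-x_0|\le\inf_Lv(L)/L=0$. It is carried by constant sequences and has zero entropy. The first claim follows from (F4).

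Let $\eta>0$. Take a finite path in $[\kappa,1-\kappa]$ with steps at most $\eta$. Extend it to such a path $y=(y_1,\dots,y_L)$ with $y_1=y_L=p$. Choose $0<\rho\le\eta/2$ with $p\pm\rho\in[\kappa,1-\kappa]$.

The $2^L$ product laws with marginals in $\{p-\rho,p+\rho\}$ form a basis of the signed measures on $\{0,1\}^L$, and their uniform average is $p^{\otimes L}$. For small $\varepsilon>0$, the measure $p^{\otimes L}-\varepsilon\bigotimes_iy_i$ therefore has nonnegative coefficients in this basis. So $p^{\otimes L}$ is a mixture that puts weight $\varepsilon$ on $y$ and the rest on paths in $\{p-\rho,p+\rho\}^L$.

Concatenate independent draws from this mixture and shift by a uniform phase. All steps are at most $\eta$, so this is a stationary prior on $X$. Conditional on the phase, the outcomes are i.i.d. with probability $p$. The prior is thus unrefuted, and the posterior of the phase is uniform. Given the phase and $h$, the segment containing date $1$ equals $y$ with probability at least $\varepsilon\kappa^L$.

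Hence $\Gamma$ almost surely contains a DGP that begins with the chosen path. Apply this to a countable dense family of finite paths, and use that $\Gamma$ is closed. ∎
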